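# A SHORT CONVERGENCE PROOF OF A POTENTIAL REDUCTION METHOD FOR TENSOR COMPLEMENTARITY PROBLEMS WITH STRONG $P$ TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang showed that, for a tensor complementarity problem with a strong $P$ tensor, the potential reduction method of Zhang, Chen and Zhao has bounded iterates, all of whose accumulation points are solutions. We give a short self-contained proof of this theorem, using only first derivatives, compactness and the Cauchy–Schwarz inequality. The computation that makes the line search well defined also excludes positive accumulation points. A product formula for the potential then shows that the remaining accumulation points are solutions.

## 1. Introduction

The tensor complementarity problem (TCP) is obtained from the linear complementarity problem by replacing the linear map with a homogeneous polynomial map. Much of its theory concerns structured tensors. Che, Qi and Wei [2] studied positive definite tensors, including diagonalizable ones. Bai, Huang and Wang [1] introduced strong $P$ tensors and proved that the associated TCP is uniquely solvable. Song and Yu [10] bounded the solution set for strictly semi-positive tensors.

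On the algorithmic side, Han [3] analyzed a continuation method. Zhang, Chen and Zhao [12] gave a potential reduction method and established its convergence for diagonalizable positive definite tensors. General frameworks for methods of this type are due to Wang, Monteiro and Pang [11] and Monteiro and Pang [6]. The work closest to ours is that of Liu and Wang [5], whose main theorem [5, Theorem 3.6] extends the convergence result of [12] to all strong $P$ tensors.

The proof in [5] draws on several sources. Nonsingularity of the Newton matrix comes from the theory of $P_0$ functions and $P_0$ matrices. Boundedness comes from Jensen's inequality, a limit of rescaled iterates and the $R_0$ property. Three results on the potential and on boundary limits are imported from [12], and the reader is referred to [12] for the argument that accumulation points are solutions. (We refer to results of [12] as they are reported in [5].)

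In this paper, we prove the theorem of Liu and Wang in full, without invoking any of these results. Two observations shorten the argument.

- Sufficiently small steps pass the line search tests *strictly* at every positive point of the closure of the working region. The same statement therefore shows that the algorithm is well defined and rules out positive accumulation points. The customary analysis of vanishing stepsizes and rejected trial steps is not needed.
- The exponential of the potential is a power of the error times $n$ factors, each at least one. Dropping all these factors bounds the error. Keeping one of them shows that the error vanishes at every accumulation point with a zero coordinate.

The contribution is this simplification, and the individual devices have precedents. Excluding an accumulation point by a decrease that is uniform near it is a principle of Polak [8]. The barrier property of such potentials is classical [4, 6, 11]. Our boundedness estimate uses a constant of the kind studied in [9, 10], in the way Han does for a continuation path [3]. Our nonsingularity argument merges the two standard steps of [7] and [4, Lemma 4.1].

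Section 2 fixes the notation. Section 3 contains the convergence proof, followed by a direct proof that the strong $P$ condition is strictly weaker than the condition of [12]. Section 4 concludes.

## 2. Preliminaries

Let $m\ge 2$ and $[n]=\{1,\dots,n\}$. Inequalities between vectors are componentwise, $e$ is the all-ones vector, and $x\circ y=(x_1y_1,\dots,x_ny_n)^\top$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a real tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, put
$$
(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.
$$
Given $q\in\mathbb R^n$, write $F(x)=\mathcal Ax^{m-1}+q$. The problem TCP$(\mathcal A,q)$ asks for $x$ with
$$
x\ge0,\qquad F(x)\ge0,\qquad x^\top F(x)=0.
$$
As in [5], the pair $(x,F(x))$ is then also called a solution.

**Definition 2.1.** [1, 2] The tensor $\mathcal A$ is called

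(i) a **strong $P$ tensor** if, for all distinct $x,x'\in\mathbb R^n$,
$$
\max_{i\in[n]}\,(x_i-x'_i)\big(F_i(x)-F_i(x')\big)>0, \tag{1}
$$
a condition that does not depend on $q$;

(ii) **positive definite** if $\mathcal Ax^m>0$ whenever $x\neq0$;

(iii) **diagonalizable** if $a_{i_1\cdots i_m}=\sum_{j=1}^n\lambda_j b_{i_1j}\cdots b_{i_mj}$ for some real numbers $\lambda_j$ and some invertible real matrix $B=(b_{ij})$.

## 3. Main results

### 3.1. Convergence of the potential reduction method

In this subsection $\mathcal A$ is a strong $P$ tensor and $q$ is arbitrary. Fix any $s>0$ and $\epsilon>0$. For $z=(x,y)\in\mathbb R^{2n}$, define
$$
r(z)=y-F(x),\qquad H(z)=\begin{pmatrix}x\circ y\\ r(z)\end{pmatrix},\qquad f(z)=x^\top y+\|r(z)\|^2 .
$$
A point $z\ge0$ is a solution exactly when the error $f(z)$ is zero. The method works in the open set
$$
\Omega_{++}=\{z>0:\ \|r(z)\|_\infty<\epsilon\}
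$$
and decreases the potential
$$
\phi(z)=(n+s)\ln f(z)-\sum_{i=1}^n\ln (x_iy_i),
$$
which is smooth on the whole orthant $z>0$. For $\beta\in[0,1)$, the search direction $d=d(z,\beta)$ is given by the centered Newton equation
$$
H'(z)\,d=-H(z)+\beta\mu\begin{pmatrix}e\\0\end{pmatrix},\qquad \mu=\frac{x^\top y}{n}. \tag{2}
$$
We first check that this equation determines $d$.

**Theorem 3.1.** *If $\mathcal A$ is a strong $P$ tensor, then $H'(z)$ is nonsingular for every $z>0$. Hence $d(z,\beta)$ is well defined and continuous for $z>0$ and $\beta\in[0,1)$.*

*Proof.* Let $(u,v)$ lie in the kernel of $H'(z)$, so that $y\circ u+x\circ v=0$ and $v=F'(x)u$. If $u_i\ne0$, then $u_iv_i=-y_iu_i^2/x_i<0$, and for all small $t>0$,
$$
u_i\big(F_i(x+tu)-F_i(x)\big)=t\,u_iv_i+o(t)<0 .
$$
If $u_i=0$, the left side is zero. Thus the points $x+tu$ and $x$ contradict (1) unless $u=0$. So $u=0$, and then $v=0$. $\square$

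The next statement allows $\|r(z)\|_\infty=\epsilon$, so it applies to positive limits of iterates as well as to the iterates themselves.

**Theorem 3.2.** *Let $\mathcal A$ be a strong $P$ tensor, $z>0$, $\|r(z)\|_\infty\le\epsilon$, $\beta\in[0,1)$ and $\alpha\in(0,1)$. Put $d=d(z,\beta)$. Then, for all sufficiently small $t>0$,*
$$
z+td\in\Omega_{++}\qquad\text{and}\qquad \phi(z+td)-\phi(z)<-\alpha t(1-\beta)s. \tag{3}
$$

*Proof.* Write $w_i=x_iy_i$, and let a dot denote the derivative at $t=0$ along $z+td$. Equation (2) says that
$$
\dot w_i=\beta\mu-w_i,\qquad \dot r=-r .
$$
For small $t>0$ we therefore have $z+td>0$ and $\|r(z+td)\|_\infty\le(1-t)\epsilon+o(t)<\epsilon$. This is the first claim.

The Cauchy–Schwarz inequality gives $\mu\sum_i 1/w_i\ge n$. Hence
$$
\dot f=-(1-\beta)x^\top y-2\|r\|^2\le-(1-\beta)f,
\qquad
\sum_{i=1}^n\frac{\dot w_i}{w_i}\ge-(1-\beta)n .
$$
It follows that $\dot\phi=(n+s)\dot f/f-\sum_i\dot w_i/w_i\le-(1-\beta)s$. Since $\alpha<1$, the second claim follows. $\square$

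We now state the method of [5, 12].

**Algorithm 3.1.** (The potential reduction method)

**Step 0.** Choose $s,\epsilon,\sigma>0$, $\alpha,\rho\in(0,1)$, $\bar\beta\in[0,1)$ and $z^0\in\Omega_{++}$. Put $k=0$.

**Step 1.** Choose any $\beta_k\in[0,\bar\beta]$ and compute $d^k=d(z^k,\beta_k)$ from (2).

**Step 2.** Let $t_k$ be the largest $t\in\{\sigma,\sigma\rho,\sigma\rho^2,\dots\}$ for which
$$
z^k+td^k\in\Omega_{++}\qquad\text{and}\qquad\phi(z^k+td^k)-\phi(z^k)\le-\alpha t(1-\beta_k)s .
$$

**Step 3.** Put $z^{k+1}=z^k+t_kd^k$, increase $k$ by one, and go to Step 1.

**Remark 1.** (i) Steps 1 and 2 can always be carried out, by Theorems 3.1 and 3.2. The stopping tests of [5], such as $f(z^{k+1})<\epsilon$, only truncate the sequence. We therefore omit them and study the infinite sequence.

(ii) We read the Newton system of [5] in the standard form (2). The factor $1/n$ in $\mu$ is needed for the descent estimate quoted in [5, Theorem 3.3]. Points of $\Omega_{++}$ are taken to be positive, as the definition of $\phi$ requires.

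The following is the main theorem of [5].

**Theorem 3.3.** *Let $\mathcal A$ be a strong $P$ tensor, let $q\in\mathbb R^n$, and let $\{z^k\}$ be generated by Algorithm 3.1. Then*

(i) *$\{z^k\}$ is bounded;*

(ii) *each accumulation point of $\{z^k\}$ solves* TCP$(\mathcal A,q)$.

*Proof.* Put $C=\exp\phi(z^0)$. Since $\phi(z^k)$ decreases, every iterate $z=(x,y)$ satisfies
$$
f(z)^s\prod_{j=1}^n\frac{f(z)}{x_jy_j}=\exp\phi(z)\le C .
$$
Each quotient is at least $1$. Dropping all of them, or all but one, gives
$$
f(z)^s\le C\qquad\text{and}\qquad f(z)^{s+1}\le C\,x_iy_i\quad\text{for all } i\in[n]. \tag{4}
$$

(i) By (1) with $x'=0$ and compactness, the number $c=\min_{\|u\|_\infty=1}\max_i u_i(\mathcal Au^{m-1})_i$ is positive. At every iterate we have $\mathcal Ax^{m-1}=y-r(z)-q$ and $x_iy_i\le f(z)\le C^{1/s}$. By homogeneity,
$$
c\|x\|_\infty^m\le\max_{i\in[n]} x_i\big(y_i-r_i(z)-q_i\big)\le C^{1/s}+(\epsilon+\|q\|_\infty)\|x\|_\infty .
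$$
As $m\ge2$, the vectors $x^k$ are bounded. So are the vectors $y^k=F(x^k)+r(z^k)$.

(ii) Let $z^*=(x^*,y^*)$ be an accumulation point, and take a subsequence along which $(z^k,\beta_k)\to(z^*,\beta^*)$. Then $z^*\ge0$, $\|r(z^*)\|_\infty\le\epsilon$ and $\beta^*\in[0,\bar\beta]$.

Suppose that $z^*>0$. By Theorem 3.2, some trial step $t=\sigma\rho^l$ satisfies (3) at $(z^*,\beta^*)$. Since $\Omega_{++}$ is open and $d$ and $\phi$ are continuous, the same $t$ satisfies (3) at $(z^k,\beta_k)$ for all large $k$ in the subsequence. For these $k$ we have $t_k\ge t$, so the potential drops by at least $\alpha t(1-\bar\beta)s$ infinitely often. The decreasing sequence $\phi(z^k)$ thus tends to $-\infty$. This is impossible, because it tends to $\phi(z^*)$ along the subsequence.

Hence $x_i^*y_i^*=0$ for some $i$. Passing to the limit in the second inequality of (4) gives $f(z^*)=0$, so $z^*$ is a solution. $\square$

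The proof did not assume that a solution exists. It therefore recovers the unique solvability theorem of [1]. It also yields the existence of starting points, which [5] obtains from the theory of $S$ tensors.

**Corollary 3.4.** *Let $\mathcal A$ be a strong $P$ tensor and $q\in\mathbb R^n$. Then* TCP$(\mathcal A,q)$ *has exactly one solution $x^*$, and $\Omega_{++}\neq\emptyset$ for every $\epsilon>0$. Every sequence generated by Algorithm 3.1 converges to $(x^*,F(x^*))$. In particular, $f(z^k)<\epsilon$ after finitely many steps.*

*Proof.* For large $\epsilon$, the point $(e,e)$ lies in $\Omega_{++}$. Starting there, Theorem 3.3 gives a solution, whatever $q$ is. Any two solutions $x,x'$ satisfy
$$
(x_i-x_i')\big(F_i(x)-F_i(x')\big)=-x_iF_i(x')-x_i'F_i(x)\le0\quad\text{for all } i\in[n],
$$
so they coincide by (1).

Now let $\epsilon>0$ be arbitrary. The solution $x$ of TCP$(\mathcal A,q-e)$ has $x\ge0$ and $F(x)\ge e$. Thus $(x+\delta e,F(x+\delta e))\in\Omega_{++}$ for small $\delta>0$. Finally, $\{z^k\}$ is bounded and has only one accumulation point, so it converges to that point, and $f(z^k)\to0$. $\square$

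### 3.2. Comparison of the two classes of tensors

To see that Theorem 3.3 covers the setting of [12], one needs the following inclusion [5, Theorem 3.7]. A change of variables proves it directly.

**Theorem 3.5.** *Every diagonalizable positive definite tensor is a strong $P$ tensor.*

*Proof.* Take $B$ and $\lambda_j$ as in Definition 2.1(iii), and put $u=B^\top x$. Then
$$
(\mathcal Ax^{m-1})_i=\sum_{j=1}^n b_{ij}\lambda_ju_j^{m-1},\qquad \mathcal Ax^m=\sum_{j=1}^n\lambda_ju_j^m .
$$
Since $B$ is invertible, we may take $u$ to be any coordinate vector or its negative. Positive definiteness then shows that every $\lambda_j$ is positive and that $m$ is even. For $x'\ne x$ we have $u'=B^\top x'\ne u$. Odd powers are strictly increasing, so
$$
(x-x')^\top\big(F(x)-F(x')\big)=\sum_{j=1}^n\lambda_j(u_j-u_j')\big(u_j^{m-1}-(u_j')^{m-1}\big)>0 .
$$
Some term of the inner product on the left is therefore positive, which is (1). $\square$

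**Remark 2.** The argument in [5] uses positive definiteness of $F'(x)$ for $x\ne0$. This property can fail. For the identity tensor with $m=4$ and $n=2$, the matrix $F'(x)=\operatorname{diag}(3x_1^2,3x_2^2)$ is singular at $(1,0)^\top$. The proof above does not need it.

An example of Liu and Wang shows that the inclusion is proper.

**Example 3.1.** [5, Example 3.2] Let $\mathcal Ax^3=(x_1^3-2x_2^3,\ x_2^3)^\top$ and $x\neq x'$. If $x_2\ne x_2'$, the term $i=2$ in (1) is positive. Otherwise the term $i=1$ is positive. So $\mathcal A$ is a strong $P$ tensor. It is not positive definite, since $\mathcal Ae^4=0$.

## 4. Conclusion

We have given an elementary proof of the convergence theorem of Liu and Wang for TCPs with strong $P$ tensors, with no added restriction on the data or the parameters. The strong $P$ property enters that proof twice: at two nearby points to invert the Newton matrix, and at $x$ and $0$ to bound the iterates. The rest follows from the strict tests (3) and the inequalities (4). The algorithm is unchanged, and numerical results for it can be found in [5].
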